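# Distributed CVaR Policy Gradient for Arbitrary Bounded Returns: Convergence and Admissible Batch Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the distributed risk-averse policy gradient method of Ma, Dentcheva and Zavlanos without continuity assumptions on the return. We consider smooth policies, such as the softmax policy, sample-independent communication with bounded delays, and regular schedules for the step size $\epsilon_l$ and the batch size $W_l$. For every bounded return distribution, we prove that the steepest ascent slope of the Conditional Value-at-Risk (CVaR) at each robot's parameter tends to zero almost surely, provided that $W_l$ grows at least like $\log^2 l$ and is $o(\epsilon_l^{-2}/\log l)$. The algorithm is unchanged. Examples show that the lower bound is optimal over the class of smooth policies and that the upper bound is optimal up to logarithmic factors. With larger batches, two robots can converge to a strict local minimizer of the CVaR.**

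## I. Introduction

We consider a team of mobile sensors that learn a common motion policy for a Markov Decision Process (MDP). To guard against rare low rewards, the team maximizes the CVaR [2] of the total reward. Ma, Dentcheva and Zavlanos [1] proposed a method for this task which, following [5], combines the gradient estimator of Tamar, Glassner and Mannor [3] with the consensus scheme of [4]. Their main theorem states that the limit inferior of the gradient norm is zero as the batches grow. It assumes a continuous return and a Value-at-Risk (VaR) with bounded gradient. These assumptions exclude discrete rewards. The second also fails when the VaR jumps across a gap in the return distribution, where the CVaR has a kink.

The single-agent theorem in [3] makes similar assumptions and leaves their removal open. Other methods estimate the VaR by a separate recursion [6], [7], or treat smooth risk measures [8]. A recent distributed CVaR method [9] handles convex losses and converges to the optimizer of a surrogate. General nonsmooth theory, centralized [10] or decentralized [11], gives Clarke critical limit points for bounded iterates and tame objectives. Such a point can be a kink from which every direction improves the CVaR. The avoidance theorems in [12], [13] need an active manifold and a noise excitation hypothesis, and bounded noise does not always repel the iterates from sharp nonoptimal points [14]. Directional stationarity can also be obtained by adding random search steps [15].

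Here we show that the method of [1] needs no such additions. For bounded returns, smooth policies, sample-independent communication, and regular schedules with $\log^2l\lesssim W_l\ll\epsilon_l^{-2}/\log l$, *all* Clarke subgradients at every robot's iterate tend to zero (Theorem 1). The iterates may be unbounded, and no tameness, genericity or excitation hypothesis is made. If the CVaR has a Lipschitz gradient, as it does for these policies under the assumptions of [1], both growth bounds can be dropped (Theorem 2). In general neither can (Section V).

This work is closest to [1] and [3]. Viewing a batch estimator as the exact gradient of a surrogate is a known idea [9], [17], and Proposition 1(1) is an order-statistic identity of the kind developed in [16]. Comparing two runs to prove escape is inspired by [18]. To our knowledge, the use of the empirical quantile's own noise to escape kinks and to offset network disagreement is new, as are the resulting batch size bounds.

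## II. Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of robots. Each robot generates independent trajectories of the same finite-horizon MDP. A trajectory $\xi$ records states, actions and rewards, and its total reward is $Z(\xi)$. Under the policy with parameter $\theta\in\mathbb R^M$, it has law $P_\theta$ and density $f(\xi;\theta)>0$ with respect to a fixed measure.

*Assumption 1:* $Z$ takes values in $[-b,b]$.

*Assumption 2:* $\log f(\xi;\theta)$ is twice continuously differentiable in $\theta$. Uniformly in $\xi$ and $\theta$, its gradient has norm at most $G$ and its Hessian is bounded.

In [1], the robots move on a grid under a softmax policy whose logits are linear in $\theta$, with signal strengths as coefficients. For bounded signals, Assumption 2 then holds. Indeed, the gradient is a finite sum of centered signal vectors, and the Hessian is minus the sum of their covariances.

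Let $F_\theta(z)=P_\theta(Z\le z)$ and $q_\theta(p)=\min\{z:F_\theta(z)\ge p\}$. Gradients are taken in $\theta$. For every event $E$, Assumption 2 gives
$$\|\nabla P_\theta(E)\|\le GP_\theta(E),\quad \|\nabla^2P_\theta(E)\|\le C,\quad P_{\theta'}(E)\le e^{G\|\theta-\theta'\|}P_\theta(E).\tag{1}$$
In particular,
$$\|\nabla F_\theta(z)-\nabla F_\theta(z')\|\le G|F_\theta(z)-F_\theta(z')|.\tag{2}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $\theta$, the iteration, or the current batch size. We write $\asymp$ for equality up to such factors, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Integrals in $z$ are over $[-b,b]$ unless limits are shown.

## III. Risk-Averse Markov Decision Process

### A. CVaR and Stationarity

Fix $\beta\in(0,1)$ and let $H(\theta,\nu)=\nu-\beta^{-1}\int_{-b}^\nu F_\theta(z)dz$. The CVaR of a general return [2] is
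$$\phi(\theta)=\max_{\nu\in[-b,b]}H(\theta,\nu)=b-\frac1\beta\int\min\{F_\theta(z),\beta\}\,dz.$$
The maximizers form the interval $Q(\theta)=\{\nu:F_\theta(\nu-)\le\beta\le F_\theta(\nu)\}$. The function
$$g(\theta,\nu):=\nabla H(\theta,\nu)=-\frac1\beta\int_{-b}^\nu\nabla F_\theta(z)\,dz$$
is bounded, Lipschitz in $\theta$, and $(G/\beta)$-Lipschitz in $\nu$.

By the Danskin–Clarke theorem [20], $\phi$ is Lipschitz and directionally differentiable. Its Clarke subdifferential is the convex hull of $\{g(\theta,\nu):\nu\in Q(\theta)\}$, and
$$\Gamma(\theta):=\max_{\nu\in Q(\theta)}\|g(\theta,\nu)\|=\max_{\|d\|=1}\phi'(\theta;d).$$
Thus $\Gamma$ is the steepest ascent slope, and it equals $\|\nabla\phi\|$ wherever $\phi$ is differentiable. At a kink of the form $|\theta|$, the origin is Clarke critical but $\Gamma=1$.

### B. Risk-Averse Policy Gradient

Given $W$ independent trajectories with returns $Z_1,\dots,Z_W$, let $k=\lceil\beta W\rceil$ and let $\hat\nu$ be the $k$-th smallest return. The estimator of [1], [3] is
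$$\Delta_W=-\frac1{\beta W}\sum_{i=1}^W\nabla\log f(\xi_i;\theta)\,(\hat\nu-Z_i)_+.\tag{3}$$
It is uniformly bounded. Only large $W$ will matter.

Let $U_W$ be the $(k-1)$-th smallest of $W-1$ independent uniform variables on $[0,1]$, and let $U'_W$ be the $k$-th smallest of $W$ such variables. Then $\hat\nu$ has the law of $q_\theta(U'_W)$. For either variable $U$, $\sqrt W(U-\beta)$ is bounded in $L^2$ and converges in law to a centered nondegenerate normal variable.

Put $w_W(p)=\Pr(U_W>p)$. The density $\rho_W$ of $U_W$ is proportional to $p^{k-2}(1-p)^{W-k}$. On $[\beta/2,(1+\beta)/2]$, Stirling's formula gives
$$\rho_W(p)\asymp\sqrt W e^{-W\,\mathrm{kl}(p)},\qquad \mathrm{kl}(p):=\beta\log\frac\beta p+(1-\beta)\log\frac{1-\beta}{1-p}\asymp(p-\beta)^2.\tag{4}$$
Since $\rho_W$ is unimodal,
$$\rho_W(p)\le C\sqrt We^{-cW(p-\beta)^2},\qquad p\in[0,1].\tag{5}$$
Define $\beta_W=(k-1)/W$ and
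$$J_W(\theta)=b-\frac1\beta\int\mathbb E\min\{F_\theta(z),U_W\}\,dz,$$
$$m_W(\theta):=\nabla J_W(\theta)=-\frac1\beta\int w_W(F_\theta(z))\nabla F_\theta(z)\,dz.\tag{6}$$

*Proposition 1:* Under Assumptions 1 and 2, the following hold uniformly in $\theta$ for large $W$.

(1) $\mathbb E\Delta_W=m_W(\theta)=\mathbb E\,g(\theta,q_\theta(U_W))$.

(2) $|J_W-\phi|\le C/\sqrt W$ and $\nabla^2J_W=\beta^{-1}\int\rho_W(F_\theta)\nabla F_\theta\nabla F_\theta^\top dz+O(1)$. Hence $-C\mathbf I\preceq\nabla^2J_W\preceq C\sqrt W\mathbf I$.

(3) For $W'\ge W$, $|J_{W'}-J_W|\le C(|\beta_{W'}-\beta_W|+W^{-1/2}-W'^{-1/2})$.

(4) $\|\Delta_W-g(\theta,\hat\nu)\|_2\le C/\sqrt W$.

*Proof:* We have $Z_i\le z<\hat\nu$ exactly when $Z_i\le z$ and at most $k-2$ other returns are at most $z$. The latter event is independent of $\xi_i$ and has probability $w_W(F_\theta(z))$. Integrating over $z$ gives the first equality in part (1). The second holds because $z<q_\theta(U_W)$ exactly when $F_\theta(z)<U_W$. Part (2) follows from $\mathbb E|U_W-\beta|\le C/\sqrt W$ and differentiation of (6).

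For part (3), let $X_n$ count the successes in the first $n$ of a sequence of Bernoulli$(p)$ trials. Then $\mathbb E\min\{p,U_W\}=\mathbb E\min\{X_W/W,\beta_W\}$, since both sides vanish at $p=0$ and have derivative $w_W(p)$. Given $X_{n+1}=j$, the variable $X_n/n$ lies in $\{(j-1)/n,j/n\}$ and has mean $j/(n+1)$. The function $\min\{\cdot,\beta_W\}$ is affine between these two points unless $j=\lceil\beta_Wn\rceil$. This value has probability $O(n^{-1/2})$, uniformly in $p$. Passing from $n$ to $n+1$ therefore changes $\mathbb E\min\{X_n/n,\beta_W\}$ by $O(n^{-3/2})$. Sum over $W\le n<W'$, and then replace $\beta_W$ by $\beta_{W'}$.

Finally,
$$\|\Delta_W-g(\theta,\hat\nu)\|\le\frac1\beta\int\Big\|\frac1W\sum_i\nabla\log f(\xi_i;\theta)\mathbf 1_{Z_i\le z}-\nabla F_\theta(z)\Big\|dz,$$
and the integrand has $L^2$ norm at most $G/\sqrt W$. ■

## IV. Distributed Risk-Averse Policy Gradient

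At iteration $l$, robot $i$ draws $W_l$ fresh trajectories under $\theta_l^i$, independently of the other robots, and computes $\Delta_l^i$ by (3). It then applies the update of [1],
$$\theta_{l+1}^i=A_l^{ii}\theta_l^i+\sum_{j\ne i}A_l^{ij}\theta^j_{t^{ij}(l)}+\epsilon_l\Delta_l^i,\tag{7}$$
where $t^{ij}(l)$ is the sending time of the message from $j$. The starting index and the initial values are arbitrary and deterministic. Let $\mathcal F_l$ denote the history before the samples of iteration $l$, and let $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l]$.

*Assumption 3:* The weights and delays are deterministic. There are $\gamma>0$, $B$, $B_0$ and a strongly connected directed graph on $\mathcal N$ such that:

(1) The $A_l^{ij}$ are nonnegative diagonal matrices with $\sum_jA_l^{ij}=\mathbf I$ and $A_l^{ii}\succeq\gamma\mathbf I$.

(2) For every arc $(j,i)$, $A_l^{ij}\succeq\gamma\mathbf I$ at least once in any $B$ consecutive iterations.

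(3) $0\le l-t^{ij}(l)\le B_0$.

Random communication that is independent of the samples is covered by conditioning on it.

*Assumption 4:* The steps are positive, $\sum_l\epsilon_l=\infty$ and $\sum_l\epsilon_l^2<\infty$. The batch sizes are nondecreasing, $W_l\to\infty$, and $\sum_l|\beta_{W_{l+1}}-\beta_{W_l}|<\infty$.

The last condition concerns only rounding. It holds if every $\beta W_l$ is an integer, or if the $W_l$ are perfect squares or powers of a fixed integer.

*Assumption 5:* The steps are nonincreasing, $\inf_l l\epsilon_l>0$, and the ratios $\epsilon_l/\epsilon_{2l}$ and $W_{2l}/W_l$ are bounded. Moreover:

(L) $W_l/\log^2l$ either tends to infinity or stays between two positive constants.

(U) $\epsilon_l^2W_l\log l\to0$.

For example, $\epsilon_l=l^{-a}$ with $1/2<a\le1$ and $W_l=\lceil\log l\rceil^2$ satisfy Assumptions 4 and 5.

*Lemma 1:* [4] Under Assumption 3, there are $\gamma_0>0$, $\lambda\in(0,1)$, deterministic diagonal matrices $\gamma_0\mathbf I\preceq\Phi_l^j\preceq\mathbf I$, and $\mathcal F_l$-measurable vectors $y_l$ such that
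$$y_{l+1}=y_l+\epsilon_l\sum_j\Phi_l^j\Delta_l^j,\qquad\|\theta_l^i-y_l\|\le C\lambda^l+C\sum_{n<l}\lambda^{l-n}\epsilon_n\sum_j\|\Delta_n^j\|.\tag{8}$$

*Proof:* Fix a coordinate and stack the last $B_0+1$ values of all robots. The consensus part of (7) multiplies this vector by a stochastic matrix $S_l$. Let $B_1=N(B+B_0+1)$. By Assumption 3, in every product of $B_1$ consecutive matrices, the columns corresponding to current values have all entries at least $\gamma^{B_1}$. Hence $S_{l-1}\cdots S_n=\mathbf 1\pi_n^\top+O(\lambda^{l-n})$. Here $\pi_n^\top=\pi_{n+1}^\top S_n$, and the entries of $\pi_n$ at current values are at least $\gamma^{B_1}$. Define this coordinate of $y_l$ as the inner product of $\pi_l$ with the stacked vector, and unroll (7). ■

Write $J_l=J_{W_l}$, $m_l=m_{W_l}$, $t_l=\sum_{n<l}\epsilon_n$, and
$$D_l=\sum_j\Phi_l^j,\quad\zeta_l^j=\Delta_l^j-m_l(\theta_l^j),\quad\zeta_l=\sum_j\Phi_l^j\zeta_l^j,\quad e_l^2=\sum_j\|m_l(\theta_l^j)-m_l(y_l)\|^2.$$
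Then $\zeta_l$ is a bounded martingale difference, and
$$y_{l+1}=y_l+\epsilon_l\big(D_lm_l(y_l)+\zeta_l+O(e_l)\big).\tag{9}$$
Under Assumptions 1–4, Proposition 1(2)–(3) and Young's inequality give, for large $l$,
$$\mathbb E_lJ_{l+1}(y_{l+1})\ge J_l(y_l)+c\epsilon_l\|m_l(y_l)\|^2-C\epsilon_le_l^2-\varsigma_l,\tag{10}$$
where $\varsigma_l\ge0$ is deterministic and summable.

Under Assumption 5, both $\epsilon_n/\epsilon_l$ and $W_l/W_n$ are at most $C(1+l-n)^C$ for $n\le l$. Thus
$$\|\theta_l^i-y_l\|\le C\epsilon_l,\qquad e_l\le C\epsilon_l\sqrt{W_l}.\tag{11}$$
This bound need not make $\epsilon_le_l^2$ summable. However, disagreement is costly only where $J_l$ has large positive curvature, and there the sampling noise increases $J_l$.

*Lemma 2:* Under Assumptions 1–5, $\sum_l\epsilon_l\mathbb Ee_l^2<\infty$.

*Proof:* Let $\tilde\rho_W(p)=\max\{1,\sqrt We^{-W\mathrm{kl}(p)}\}$. By (4) and (5), $\tilde\rho_W\asymp1+\rho_W$. Where $\tilde\rho_W>1$ we have $|p-\beta|\le C\sqrt{\log W/W}$, so $\log\tilde\rho_W$ is $C\sqrt{W\log W}$-Lipschitz. Put
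$$\mathcal P_W(\theta)=\int\tilde\rho_W(F_\theta)\nabla F_\theta\nabla F_\theta^\top dz,\qquad\mu_W(\theta)=1+\operatorname{tr}\mathcal P_W(\theta).$$
Then $\mu_W\le C\sqrt W$, the function $\log\mu_W$ is $C\sqrt{W\log W}$-Lipschitz, and $\mu_{W'}\le\sqrt{W'/W}\mu_W$ for $W'\ge W$.

Let $\mathcal P_l$ and $\mu_l$ be the values at $(W_l,y_l)$. Condition (U) gives $\epsilon_l\sqrt{W_l\log W_l}\to0$. Since $\|y_l-y_n\|\le C\epsilon_n(l-n)$, we obtain
$$\mu_l\le C\lambda^{-(l-n)/4}\mu_n\quad(n\le l),\qquad\epsilon_l\mu_l\to0.\tag{12}$$
For the same reason, within distance $O(\epsilon_l)$ of $y_l$,
$$c\mathcal P_l-C\mathbf I\preceq\nabla^2J_l\preceq C\mathcal P_l+C\mathbf I.\tag{13}$$

We next show that the noise is aligned with this curvature. If $z'$ lies strictly between $z$ and $q_\theta(U'_W)$, then $|F_\theta(z')-F_\theta(z)|\le|U'_W-F_\theta(z)|$. By (2),
$$\Big\|g(\theta,\hat\nu)-g(\theta,z)+\frac{\hat\nu-z}\beta\nabla F_\theta(z)\Big\|_2\le C\big(|F_\theta(z)-\beta|+W^{-1/2}\big).$$
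Condition on $\mathcal F_l$ and fix $z$. Put $v=\nabla F_{y_l}(z)$ and $\omega=|F_{y_l}(z)-\beta|+W_l^{-1/2}$. The last bound, Proposition 1(4) and (11) give $\|\zeta_l^j-\chi v\|_2\le C\omega$ for a scalar random variable $\chi$. Since $v^\top\Phi_l^jv\ge\gamma_0\|v\|^2$,
$$\mathbb E_l(v^\top\Phi_l^j\zeta_l^j)^2\ge c\|v\|^2\,\mathbb E_l\|\zeta_l^j\|^2-C\omega^2.$$
Multiply by $\tilde\rho_{W_l}(F_{y_l}(z))$ and integrate. The term in $\omega^2$ contributes $O(1)$ by (5). With $\Sigma_l=\sum_j\mathbb E_l\|\zeta_l^j\|^2$, independence of the robots yields
$$\mathbb E_l\big[(y_{l+1}-y_l)^\top\mathcal P_l(y_{l+1}-y_l)\big]\ge c\epsilon_l^2\mu_l\Sigma_l-C\epsilon_l^2.$$
By (13) and Taylor's formula, we may therefore add $c\epsilon_l^2\mu_l\Sigma_l$ to the right side of (10), at the cost of adding $C\epsilon_l^2$ to $\varsigma_l$. Define
$$\mathcal G_n=\sum_{l\le n}\mathbb E\big[\epsilon_l\|m_l(y_l)\|^2+\epsilon_l^2\mu_l\Sigma_l\big],\qquad\mathcal L_n=\sum_{l\le n}\epsilon_l\mathbb Ee_l^2.$$
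The $J_l$ are uniformly bounded, so summation gives $\mathcal G_n\le C+C\mathcal L_n$.

On the other hand, (13) gives $e_l\le C\mu_l\max_j\|\theta_l^j-y_l\|$. By (8), Cauchy–Schwarz and (12),
$$\mathcal L_n\le C+C\sum_{l\le n}\epsilon_l^3\,\mathbb E\Big[\mu_l^2\sum_j\|\Delta_l^j\|^2\Big]\le C+C\sum_{l\le n}\epsilon_l^3\,\mathbb E\big[\mu_l^2(\Sigma_l+\|m_l(y_l)\|^2+e_l^2)\big].$$
Since $\epsilon_l\mu_l\to0$ uniformly, for every $\iota>0$ we have $\mathcal L_n\le C_\iota+\iota(\mathcal G_n+\mathcal L_n)$. Taking $\iota$ small shows that $\mathcal L_n$ is bounded. ■

*Lemma 3:* Let Assumptions 1–4 hold, and suppose that $\sum_l\epsilon_le_l^2<\infty$ w.p. 1. Then, w.p. 1, $\phi(y_l)$ converges and, for every $T>0$,
$$\max_{t_l\le t_n\le t_l+T}\|y_n-y_l\|\to0,\qquad\min_{t_l\le t_n\le t_l+T}\|m_n(y_n)\|\to0.\tag{14}$$

*Proof:* Apply the Robbins–Siegmund almost-supermartingale theorem [21] to (10). It shows that $J_l(y_l)$ converges and that $\sum_l\epsilon_l\|m_l(y_l)\|^2<\infty$. This gives the convergence of $\phi(y_l)$ and the second limit. The martingale $\sum_l\epsilon_l\zeta_l$ converges, so the first limit follows from (9) and Cauchy–Schwarz. ■

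Near a kink, $m_l$ averages opposing gradients and can vanish while $\Gamma$ is large. The next two lemmas exclude this possibility along the iterates. For $x\in\mathbb R^M$ and $0<\delta<\min\{\beta,1-\beta\}$, let
$$r=\frac\delta{4G},\qquad I=I(x)=[q_x(\beta-\delta),q_x(\beta+\delta)],\qquad\psi_W(\theta)=\mathbb E\,\mathrm{proj}_I\,q_\theta(U_W).$$

*Lemma 4:* Let Assumptions 1 and 2 hold, and let $\|\theta-x\|\le2r$. Then $q_\theta(p)\in I$ whenever $|p-\beta|<\delta/2$. For $\nu,\nu'\in I$ and $z$ in the interior of $I$,
$$g(\theta,\nu)=g(x,\nu')-\frac{\nu-\nu'}\beta\nabla F_x(z)+O(\delta).\tag{15}$$
For $W$ above a threshold depending on $\delta$,
$$m_W(\theta)=g(x,\psi_W(\theta))+O(\delta).\tag{16}$$
The implied constants do not depend on $\delta$.

*Proof:* The first claim follows from $|F_\theta-F_x|\le\delta/2$. In the interior of $I$ we have $|F_x-\beta|\le\delta$, so $\nabla F_x$ varies by at most $2G\delta$ there, by (2). Together with $g(\theta,\nu)=g(x,\nu)+O(\delta)$, this gives (15).

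For large $W$, $\Pr(q_\theta(U_W)\notin I)\le\delta$. Hence $m_W(\theta)=\mathbb E\,g(\theta,\mathrm{proj}_Iq_\theta(U_W))+O(\delta)$. If $I$ is a point, (16) follows directly. Otherwise, average (15) with $\nu'=\psi_W(\theta)$. ■

By (16), there is a constant $C_0$, independent of $\delta$, such that $\|m_W(\theta)\|\le\delta$ for one such pair $(\theta,W)$ implies
$$\|g(x,\nu^*)\|\le C_0\delta\quad\text{for some }\nu^*\in I(x).\tag{17}$$

*Lemma 5:* Let Assumptions 1–5 hold. For each $\eta>0$ there are $\delta,T,p_0>0$ such that the following holds for all large $l$. If $x=\theta_l^i$ satisfies (17) and $\Gamma(x)\ge\eta$, then, given $\mathcal F_l$, with probability at least $p_0$ there is $n$ with $t_l\le t_n\le t_l+T$ and $\|y_n-x\|>r$.

*Proof:* All probabilities are conditional on $\mathcal F_l$. Let $\mathcal B$ be the closed ball of radius $r$ around $x$. Put $\epsilon=\epsilon_l$ and $h=W_l^{-1/2}$, so that $h\to0$ and $\epsilon/h\to0$.

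We consider only indices with $t_l\le t_n\le t_l+Sh\log l+2$, where the constant $S$ is chosen in Step 5. By (L), the length of this interval is bounded by some $T$. Also,
$$W_l\le W_n\le\kappa W_l\tag{18}$$
for large $l$, with $\kappa$ independent of $S$. To see this, note that $t_n-t_l\ge c\log(n/l)$. In the first case of (L), eventually $Sh\log l\le1$, and we use the bound on $W_{2l}/W_l$. In the second case, we use $\log n/\log l\to1$.

*Step 1: A scalar coordinate.* Choose $\nu_0\in Q(x)\subset I$ with $\|g(x,\nu_0)\|\ge\eta$. For small $\delta$, we have $|\nu_0-\nu^*|\ge2\ell$, where $\ell=\beta\eta/(4G)$. We treat $\nu_0>\nu^*$. The other case follows by reversing the $z$-axis and the sign of $F-\beta$, since every property of $U_W$ and $U'_W$ used below is two-sided. Set
$$z_+=\nu^*+\ell,\qquad z_-=\nu^*-\ell/10,\qquad u(\theta)=\beta-F_\theta(z_+).$$
Then $u(x)\ge0$. Let $\|\theta-x\|\le2r$ and $\nu\in I$. By Lemma 4, $g(\theta,\nu)$ has the form
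$$\frac{\nu-\nu^*}\beta\nabla u(x)+O(\delta),\tag{19}$$
and so does $m_n(\theta)$, with $\nu=\psi_{W_n}(\theta)$. Taking $\nu=\nu_0$ shows that $\|\nabla u\|\ge c\eta$ on $\mathcal B$ for small $\delta$.

Consequently, there is $c_1=c_1(\eta)>0$ with the following property for all small $\delta$. If $\sigma=\pm1$, $y\in\mathcal B$, $\gamma_0\mathbf I\preceq D\preceq N\mathbf I$, and $\mathbf g$ has the form (19), then
$$\sigma(\nu-\nu^*)\ge\ell/20\quad\Longrightarrow\quad\sigma\nabla u(y)^\top D\mathbf g\ge2c_1.\tag{20}$$
Fix such a $\delta\le c_1/2$. By (1), event probabilities within distance $2r$ of $x$ differ from those at $x$ by a factor of at most $2$.

Using (18), choose $L\ge1$ and $0<c_2\le1/4$ such that, for large $l$,
$$\Pr(|U_{W_n}-\beta|\ge Lh/4)\le\frac\ell{100b},\qquad\Pr(U_{W_n}>\beta+c_2h)\ge\frac13.\tag{21}$$

*Step 2: One-sided escape.* Call $(\sigma,u_0)$ *outgoing* if $\sigma(\psi_{W_n}(\theta)-\nu^*)\ge\ell/20$ for all $n$ considered and all $\theta\in\mathcal B$ with $\sigma u(\theta)\ge u_0$. Suppose that $\sigma u(y_{n_0})\ge u_0+c_2h/2$ at a stopping time $n_0$, for an outgoing pair. We claim that, with probability $1-o(1)$, the process leaves $\mathcal B$ by the first index with $t_n\ge t_{n_0}+1$.

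While $y_n\in\mathcal B$ and $\sigma u(y_n)\ge u_0$, relations (9), (11) and (20) give
$$\sigma u(y_{n+1})\ge\sigma u(y_n)+\epsilon_n(c_1+\chi_n),$$
where $\chi_n$ is a bounded martingale difference. By Hoeffding's lemma, $\exp\{-(c/\epsilon)\sum_{k=n_0}^{n-1}\epsilon_k(\chi_k+c_1/2)\}$ is a supermartingale for small $c$. By its maximal inequality, outside an event of probability $e^{-ch/\epsilon}$ we have
$$\sigma u(y_n)\ge\sigma u(y_{n_0})-c_2h/2+c_1(t_n-t_{n_0})/2\ge u_0$$
until exit from $\mathcal B$. Since $u$ varies by at most $\delta/2\le c_1/4$ on $\mathcal B$, the claim follows.

*Step 3: Reduction to a strip.* Suppose first that $F_x(z_-)<\beta-Lh$. If $\theta\in\mathcal B$ and $u(\theta)\ge u(x)-c_2h$, then $F_\theta(z_+)\le\beta+c_2h$ and
$$\beta-F_\theta(z_-)=u(\theta)+P_\theta(z_-<Z\le z_+)\ge\tfrac12(\beta-F_x(z_-))-c_2h\ge Lh/4.$$
By (21), $\psi_{W_n}(\theta)-\nu^*\ge\ell/3-\ell/10-\ell/50$. Thus $(1,u(x)-c_2h)$ is outgoing. Since $\|y_l-x\|=o(h)$, Step 2 applies at $n_0=l$ and proves the lemma in this case.

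Otherwise, $0\le u(x)\le Lh$, and $P_\theta(z_-<Z\le z_+)\le2Lh$ whenever $\|\theta-x\|\le2r$. Also $z_-\in I$ for large $l$. By (21), $u(\theta)\ge Lh$ implies $\psi_{W_n}(\theta)\ge z_+-\ell/50$, and $u(\theta)\le-3Lh$ implies $\psi_{W_n}(\theta)\le z_-+\ell/50$. Hence $(1,Lh)$ and $(-1,3Lh)$ are outgoing. The point $y_l$ lies in the strip
$$\mathcal S=\{\theta\in\mathcal B:|u(\theta)|\le4Lh\}.$$
Let $n_1$ be the first index with $t_{n_1}\ge t_l+Sh\log l$. By Step 2, it suffices to show that the process leaves $\mathcal S$ by $n_1$ with probability bounded away from zero.

*Step 4: Expansion and noise in the strip.* We claim that, for $\theta,\theta'\in\mathcal S$,
$$m_n(\theta)-m_n(\theta')=\Lambda\,(u(\theta)-u(\theta'))\nabla u(\theta)+O(\|\theta-\theta'\|),\qquad c/h\le\Lambda\le C/h.\tag{22}$$
Let $\bar\rho(z)$ be the average of $\rho_{W_n}$ between $F_\theta(z)$ and $F_{\theta'}(z)$. By (6), the left side equals
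$$\frac1\beta\int\bar\rho\,(F_\theta-F_{\theta'})\nabla F_\theta\,dz+O(\|\theta-\theta'\|).$$
Put $s_\theta(z)=F_\theta(z)-F_\theta(z_+)$, so that $F_\theta=\beta-u(\theta)+s_\theta$. On $\mathcal B$, (1) shows that $s_\theta$ has the sign of $s_x$, is within a factor $2$ of it, and has gradient $O(|s_x|)$. Therefore
$$F_\theta-F_{\theta'}=-(u(\theta)-u(\theta'))+O(|s_x|\,\|\theta-\theta'\|),\qquad\nabla F_\theta=-\nabla u(\theta)+O(|s_x|).$$
Every $p$ between $F_\theta(z)$ and $F_{\theta'}(z)$ satisfies $|p-\beta|\ge|s_x(z)|/2-4Lh$. Thus (5) gives $\bar\rho\le C/h$ and $\bar\rho|s_x|\le C$. For $z\in[z_-,z_+]$, such $p$ satisfy $|p-\beta|\le6Lh$, so (4) and (18) give $\bar\rho\ge c/h$. This proves (22) with $\Lambda=\beta^{-1}\int\bar\rho\,dz$.

We also claim that
$$\mathbb E_n(\nabla u(y_n)^\top\zeta_n)^2\ge c\quad\text{whenever }y_n\in\mathcal S.\tag{23}$$
By (11), $|F_{\theta_n^1}(z_\pm)-\beta|\le7Lh$. The normal limit of $U'_W$ shows that, for robot 1, each of the events $\hat\nu>z_+$ and $\hat\nu\le z_-$ has probability at least $c$. By Lemma 4 and Proposition 1(4), $\Delta_n^1$ has the form (19) with $\nu=\hat\nu$, outside an event of probability $o(1)$. By (20), $\nabla u(y_n)^\top\Phi_n^1\Delta_n^1$ is therefore at least $2c_1$, and at most $-2c_1$, each with probability at least $c$. Independence of the robots gives (23). The constants in (22) and (23) do not depend on $S$.

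*Step 5: Leaving the strip.* Run two independent copies of the whole network from its state at iteration $l$, and mark the second by primes. Let $\tau$ be the first index at which $y_n$ or $y'_n$ is outside $\mathcal S$. All processes below are stopped at $\tau\wedge n_1$.

Put $d_n=u(y_n)-u(y'_n)$ and $v_n=y_n-y'_n$. By (9), (11) and (22), before stopping,
$$d_{n+1}=d_n+\epsilon_n\big(\alpha_nd_n+\iota_n+\chi_n+O(\epsilon/h)\big),\tag{24}$$
$$v_{n+1}=v_n+\epsilon_n\big(\zeta_n-\zeta'_n+O(|d_n|/h+\|v_n\|+\epsilon/h)\big).\tag{25}$$
Here $\alpha_n\in[c/h,C/h]$ and $\iota_n=O(\|v_n\|)$ are determined by the past. The term $\chi_n=\nabla u(y_n)^\top\zeta_n-\nabla u(y'_n)^\top\zeta'_n$ is a bounded martingale difference, with conditional variance at least $c$ by (23).

We first bound $v_n$ in terms of $d_n$. Define
$$Y_n=\sum_{k=l}^{n-1}\epsilon_k(\zeta_k-\zeta'_k),\qquad\tilde Y_n=\sum_{k=l}^{n-1}\epsilon_k\operatorname{sgn}(d_k)\chi_k,$$
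$$R_n=\frac\epsilon h+\max_{l\le k\le n}(\|Y_k\|+|\tilde Y_k|),\qquad V_n=K(|d_n|-\tilde Y_n)-\|v_n-Y_n\|.$$
For $K\ge1$ we have $\|v_n\|\le K|d_n|-V_n+KR_n$. Use $|d_{n+1}|\ge|d_n|+\operatorname{sgn}(d_n)(d_{n+1}-d_n)$ in (24). Together with (25), for a large constant $K$ and then for large $l$, this gives
$$V_{n+1}-V_n\ge\epsilon_n\big(|d_n|/h-C_1\|v_n\|-C_1\epsilon/h\big)\ge\epsilon_n(C_1V_n-CR_n).$$
Since $V_l=0$ and $R_n$ is nondecreasing, Gronwall's inequality gives $V_n\ge-C_TR_n$. Hence $\|v_n\|\le K|d_n|+C_TR_n$, with a constant depending on $T$.

We can therefore write $\alpha_nd_n+\iota_n=\tilde\alpha_nd_n+O(R_n)$, where $\tilde\alpha_n=\alpha_n+O(1)$ is determined by the past. Let $\Pi_n=\prod_{k=l}^{n-1}(1+\epsilon_k\tilde\alpha_k)$. For large $l$ and $n\le\tau\wedge n_1$,
$$e^{c_3(t_n-t_l)/h}\le\Pi_n\le e^{C(t_n-t_l)/h},$$
with $c_3>0$ independent of $S$. Choose $S=1/c_3$. Solving (24) gives
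$$\frac{d_n}{\Pi_n}=X_n+O\Big(\sum_{k=l}^{n-1}\frac{\epsilon_kR_k}{\Pi_{k+1}}\Big),\qquad X_n=\sum_{k=l}^{n-1}\frac{\epsilon_k\chi_k}{\Pi_{k+1}}.\tag{26}$$

The process $X_n$ is a martingale. Let $X=X_{\tau\wedge n_1}$. Its increments are bounded by $C\epsilon_ke^{-c_3(t_{k+1}-t_l)/h}$, and the squares of these bounds sum to $O(\epsilon h)$. Azuma's inequality thus gives $\mathbb EX^4\le C(\epsilon h)^2$. For $t_k\le t_l+h$, we have $\Pi_{k+1}\le C$ and $\epsilon_k\ge c\epsilon$. These indices alone give $\mathbb EX^2\ge c\epsilon h\Pr(\tau>n_1)$.

Doob's inequality gives $\|R_k\|_2\le\epsilon/h+C\sqrt{\epsilon(t_k-t_l)}$. The error in (26) therefore has $L^2$ norm at most
$$C\int_0^\infty e^{-c_3t/h}\big(\epsilon/h+\sqrt{\epsilon t}\big)dt=O(\epsilon+h\sqrt{\epsilon h})=o(\sqrt{\epsilon h}).$$
On $\{\tau>n_1\}$ we also have $|d_{n_1}|/\Pi_{n_1}\le8Lh/l=o(\sqrt{\epsilon h})$. Thus $\mathbb E[X^2;\tau>n_1]=o(\epsilon h)$. Applying Cauchy–Schwarz on the complementary event, we obtain
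$$c\Pr(\tau>n_1)\le\frac{\mathbb EX^2}{\epsilon h}\le o(1)+C\sqrt{\Pr(\tau\le n_1)}.$$
So $\Pr(\tau\le n_1)$ is bounded away from zero. The copies have the same law, so each leaves $\mathcal S$ by $n_1$ with at least half this probability. ■

*Theorem 1:* Let Assumptions 1–5 hold. Then, w.p. 1, the iterates (7) satisfy $\|\theta_l^i-\theta_l^j\|\to0$ for all $i,j$, the values $\phi(\theta_l^i)$ converge to a common limit, and
$$\lim_{l\to\infty}\Gamma(\theta_l^i)=0\qquad\text{for all }i\in\mathcal N.\tag{27}$$

*Proof:* The first two assertions follow from (11) and Lemmas 2 and 3. Fix $\eta>0$, and take $\delta,T,p_0$ from Lemma 5. Let $E_l$ be the event that $\|y_n-y_l\|>r/2$ for some $n$ with $t_l\le t_n\le t_l+T$. By (14), $\mathbf 1_{E_l}\to0$ w.p. 1. Dominated convergence for conditional expectations along a filtration gives $\Pr(E_l\mid\mathcal F_l)\to0$ w.p. 1.

By (11) and (14), for every large $l$ there is $n\ge l$ with $\|y_n-\theta_l^i\|\le r$ and $\|m_n(y_n)\|\le\delta$. Hence (17) holds at $x=\theta_l^i$. If also $\Gamma(\theta_l^i)\ge\eta$, then Lemma 5 and (11) give $\Pr(E_l\mid\mathcal F_l)\ge p_0$. This can happen only finitely often. Letting $\eta$ tend to zero along a sequence proves (27). ■

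The proof in [1] treats sampling error as a vanishing perturbation of a smooth gradient. At a kink, that error remains of order one, and the proof above uses it to force escape. When the CVaR is smooth, the growth conditions are unnecessary.

*Theorem 2:* Let Assumptions 1–4 hold, and suppose that $\phi$ has a Lipschitz gradient. Then the conclusions of Theorem 1 hold. If the conditions on $W_l$ are reduced to $W_l\to\infty$, then still $\liminf_l\|\nabla\phi(\theta_l^i)\|=0$ w.p. 1.

*Proof:* For $\delta>0$, the set $I_\delta=\{z\in[-b,b]:|F_\theta(z)-\beta|\le\delta\}$ is an interval. Suppose that its length $\ell$ is positive. Its closure contains $q_\theta(\beta)$, so $\phi(\theta)-H(\theta,\nu)\le\ell\delta/\beta$ at either endpoint $\nu$. The function $\phi-H(\cdot,\nu)$ is nonnegative and has a Lipschitz gradient. Therefore $\|\nabla\phi(\theta)-g(\theta,\nu)\|^2\le C\ell\delta$.

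Comparing the two endpoints gives $\|\int_{I_\delta}\nabla F_\theta dz\|^2\le C\ell\delta$. By (2), it follows that $\int_{I_\delta}\|\nabla F_\theta\|^2dz\le C\delta$. Taking $\delta=j/\sqrt W$ and using (5),
$$\int\rho_W(F_\theta)\|\nabla F_\theta\|^2dz\le C\sum_{j\ge1}je^{-c(j-1)^2}\le C.$$
So the $m_W$ are uniformly Lipschitz. By (8), $\sum_l\epsilon_le_l^2<\infty$ and consensus holds. Lemma 3 therefore applies.

The function $J_W-\phi$ is $O(W^{-1/2})$ and has a uniformly Lipschitz gradient. Hence $\|m_W-\nabla\phi\|\le CW^{-1/4}$, and (14) gives (27).

For arbitrary $W_l\to\infty$, the same bound gives
$$\phi(y_{l+1})\ge\phi(y_l)+\epsilon_l\big(\gamma_0\|\nabla\phi(y_l)\|^2-o(1)+\nabla\phi(y_l)^\top\zeta_l\big).$$
The martingale terms have a convergent sum and $\phi$ is bounded, which proves the last assertion. ■

*Remark 1:* In [1] the VaR $q_\theta(\beta)$ has bounded gradient. Under Assumption 2, $\nabla\phi(\theta)=g(\theta,q_\theta(\beta))$ is then Lipschitz. Thus, for the softmax policies of [1], Theorem 2 recovers [1, Theorem 1], and under Assumption 4 it replaces the limit inferior by a limit.

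## V. Examples

In this section we show that Theorem 1 can fail on either side of the batch size range. We take $\beta=1/2$ and $\epsilon_l=l^{-a}$, for any $a\in(1/2,1]$, and start the recursion at a sufficiently large index $l_0$.

In the first example, small batches let the iterate travel along a kink for infinitely many stretches, each too short for the noise to be amplified. The mechanism resembles delayed bifurcation [19].

*Proposition 2:* For every positive sequence $\omega_l\to0$, there are batch sizes $W_l\ge\omega_l\log^2l$ and an instance with $N=1$ and $M=2$ that satisfy Assumptions 1–5 except (L), and for which $\limsup_l\Gamma(\theta_l)\ge1/100$ with probability at least $1/2$.

*Proof:* Enlarging $\omega_l$, assume that it is nonincreasing and at least $1/\log l$. Fix a large integer $R$. Let $W_l$ be the least power of $R$ that is at least $\max_{n\le l}\omega_n\log^2n$. Then $W_l=o(\log^2l)$, and all schedule conditions except (L) hold.

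Call a maximal interval $[l',l'')$ on which $W_l$ is constant a *plateau*. Infinitely many plateaus have $\log l''\ge R^{1/3}\log l'$, since otherwise $W_l\ge c\log^3l$ along a subsequence. Late plateaus of this kind have $t_{l''}/t_{l'}\ge R^{1/3}/2$. Below we select a sequence of them, with batch sizes $W^{(k)}$, and integers $x^{(k)}$ with $x^{(1)}\ge100$ and $x^{(k+1)}\ge2x^{(k)}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$, and zero outside $[-3,3]$. Set
$$\sigma(x)=\frac1{1+x^2}+\sum_{k\ge1}2^{-k}\chi(x-x^{(k)}),\qquad p(x)=\frac1{100}\sum_{k\ge1}\chi(3(x-x^{(k)})).$$
Define $\tilde p$ like $p$, with the $k$-th term multiplied by $w_{W^{(k)}}(1/2)/w_{W^{(k)}}(1/4)$. This ratio is at most $1$ and tends to $1/2$. We call $\{|x-x^{(k)}|\le1\}$ *zone $k$*.

For $\theta=(x,v)$, let $Z\in\{-2,-1,0,1\}$ have distribution function
$$F_\theta(-2)=\frac1{10}+\frac1{200}\Big(\int_x^\infty\sigma+1-\cos v\Big),$$
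$$F_\theta(-1)=\frac14-\tilde p(x)\sin v,\qquad F_\theta(0)=\frac12+p(x)\sin v.$$
This describes a one-step MDP with four actions. Their probabilities are bounded away from zero and have bounded first and second derivatives, so Assumption 2 holds with absolute constants. Start at $(0,0)$.

Write $w=w_{W_l}$. By (6), the components of $m_l$ are
$$m^x=\frac{w(F_\theta(-2))}{100}\sigma(x)+O(|v|)\mathbf 1_{\rm zone},$$
$$m^v=-\frac{w(F_\theta(-2))}{100}\sin v+2\cos v\,\big[\tilde p\,w(F_\theta(-1))-p\,w(F_\theta(0))\big].$$
For large $l_0$, $w(F_\theta(-2))\ge1/2$. The bracket is zero outside the zones. In zone $k$ during plateau $k$, it vanishes at $v=0$ and is $O(\sqrt{W_l}|v|)$.

Stop the process if $|v_l|>1$, or if it is in some zone $k$ outside plateau $k$. Let $\alpha=\min\{1/400,(2a-1)/4\}$ and
$$\Pi_l=\prod_{n=l_0}^{l-1}\Big(1-\frac\alpha n+C\epsilon_n\sqrt{W_n}\,\mathbf 1_{x_n\text{ in a zone}}\Big)\ge\frac12\Big(\frac{l_0}l\Big)^\alpha.$$
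Before stopping,
$$\mathbb E_l\big[v_{l+1}^2/\Pi_{l+1}^2\big]\le v_l^2/\Pi_l^2+C\epsilon_l^2(l/l_0)^{2\alpha}.$$
The last terms sum to $O(l_0^{1-2a})$. Fix a small absolute constant $\vartheta$. For large $l_0$, maximal inequalities give an event of probability at least $1/2$ on which, up to stopping, $|v_l|\le\vartheta\Pi_l$ and the noise in $x$ sums to at most $1/10$ in absolute value over every index interval. We may also assume that every step is shorter than $1/10$. We work on this event.

As long as $|v_l|\le\vartheta2^{-k}$ in zone $k$, we have $\sigma/400\le m^x\le\sigma/50$. Then $x_l$ never falls more than $1/10$ below an earlier value. Crossing $[j,j+1]$ takes time $O((j+1)^2)$ on the clock $t_l$, and time at least $cj^2$ if $j$ is farther than $4$ from every $x^{(k)}$. Consequently, with absolute constants $c_4$ and $C_4$:

(a) Zone $k$ is visited only at times in $[c_4(x^{(k)})^3,C_4(x^{(k)})^3]$.

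(b) The total time spent in zone $k$ is at most $C_42^k$.

For large $R$, we can choose plateau $k$ and $x^{(k)}$ so that the plateau covers the interval in (a). Since $\sqrt{W_l}=o(\log l)$, we can take it so late that, throughout it,
$$CC_42^k\sqrt{W_l}\le2^{-k-1}\alpha\log(l/l_0),\qquad(l_0/l)^{\alpha/2}\le2^{-k}.$$
Then (b) gives $\Pi_l\le(l_0/l)^{\alpha/2}$, and so $|v_l|\le\vartheta2^{-k}$ in zone $k$. Properties (a) and (b) up to an index use this bound only at earlier indices. By induction, all these bounds hold forever and the process never stops.

Thus $x_l\to\infty$ and $v_l\to0$, and the iterate visits $\{|x-x^{(k)}|\le2/3\}$ for every $k$. At these visits, the $v$-components of $g(\theta_l,0)$ and $g(\theta_l,1)$ tend to $1/100$ and $-1/100$. Since $Q(\theta_l)$ contains $0$ or $1$, the result follows. ■

The second example is specific to networks. Very accurate quantile estimates keep two robots on opposite sides of a kink, and their steps cancel.

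*Proposition 3:* Suppose that $\epsilon_l^2W_l/\log l\to\infty$. There are an instance with $N=2$, $M=1$ and a linear softmax policy, satisfying Assumptions 1–3, and initial values for which the following holds with probability at least $1/2$. Both robots converge to a strict local minimizer of $\phi$, and $\Gamma(\theta_l^i)\to3$.

*Proof:* A single action $u\in\{-1,0,1\}$ is chosen with probability proportional to $e^{\theta u}$. The return lies in $\{-36,0,36\}$, with
$$\Pr(Z=-36\mid u)=\frac{|u|}4-\frac u{16},\qquad\Pr(Z\le0\mid u)=\frac12+\frac u8.$$
The VaR is $0$ for $\theta>0$ and $36$ for $\theta<0$. Since $\frac d{d\theta}\mathbb E_\theta u=2/3+O(\theta^2)$ and $\frac d{d\theta}\mathbb E_\theta|u|=2\theta/9+O(\theta^3)$,
$$\phi'(\theta)=3\operatorname{sgn}\theta-4\theta+O(\theta^2),\qquad\theta\ne0.$$
So $0$ is a strict local minimizer.

Use weights $1/2$ and no delays, and let $\bar\theta_l$ be the robots' average. Start from $\theta_{l_0}^1=-\theta_{l_0}^2=3\epsilon_{l_0}$. Suppose that
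$$|\bar\theta_l|\le\epsilon_l,\qquad\theta_l^1,\,-\theta_l^2\in[\epsilon_l,5\epsilon_l].\tag{28}$$
By Hoeffding's inequality, with probability $1-O(l^{-2})$ both robots' empirical estimates of $F_\theta(z)$ and $\nabla F_\theta(z)$ at $z=-36,0$ have error $O(\sqrt{\log l/W_l})=o(\epsilon_l)$. Each robot then finds its exact VaR, and $\Delta_l^i=\phi'(\theta_l^i)+o(\epsilon_l)$. Hence
$$\bar\theta_{l+1}=(1-4\epsilon_l)\bar\theta_l+o(\epsilon_l^2),\qquad\theta_{l+1}^{1,2}=\bar\theta_l\pm(3+o(1))\epsilon_l.$$
Since $\epsilon_{l+1}\ge\epsilon_l(1-\epsilon_l)$, (28) holds at $l+1$. For large $l_0$, a union bound shows that it holds forever with probability at least $1/2$. ■

## VI. Conclusions

For smooth policies and the stated communication and schedule conditions, the distributed method of [1] drives the steepest ascent slope of the CVaR to zero for every bounded return distribution. Batches of order $\log^2l$ suffice, and no smaller order suffices over this class of problems. Batches much larger than $\epsilon_l^{-2}\log l$ can cause failure, which leaves a gap of order $\log^2l$ at the upper end. We do not prove convergence of the parameters or local maximality of their limit points. The example in Proposition 2 uses nonlinear logits and unbounded iterates, so smaller batches may suffice for linear softmax policies.
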